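\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\bo}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HL}{\hat{\bs\mu}_{\mathrm{HL}}}
\newcommand{\TRHL}{\hat{\bs\mu}_{\mathrm{TRHL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{The Existence, Uniqueness and Efficiency of the\\ Affine Equivariant Spatial Rank Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Spatial rank tests and estimators are made affine invariant and equivariant by transforming the $p$-variate data so that the covariance matrix of their ranks, or signed ranks, is proportional to the identity. We settle whether this transformation, the rank shape matrix, is well defined. It exists for any $n\ge p+1$ points in general position. It is always unique if $p\le 3$, but for every $p\ge 4$ there are smooth symmetric populations whose large samples have more than one. For every $p\ge 6$ the usual algorithm can fail to converge. Neither failure occurs near an elliptical distribution: there, in any dimension, the solution is unique and the algorithm finds it from every initial value. Under ellipticity we also prove $\sqrt n$-consistency and confirm the conjecture that the affine equivariant spatial Hodges--Lehmann estimator is at least as efficient as the non-equivariant one.
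\end{abstract}

\section{Introduction}

Given observations $\bo y_1,\ldots,\bo y_n$ in $\R^p$, $p\ge2$, the spatial rank and the spatial signed rank of a point $\bo y$ are
$$
\bo R(\bo y)=\frac1n\sum_{j=1}^n\bo u(\bo y-\bo y_j)
\quad\text{and}\quad
\bo Q(\bo y)=\frac1{2n}\sum_{j=1}^n\{\bo u(\bo y-\bo y_j)+\bo u(\bo y+\bo y_j)\},
$$
where $\bo u(\bo y)=\bo y/\|\bo y\|$ and $\bo u(\bo 0)=\bo 0$. They lead to multivariate Wilcoxon tests and to the spatial Hodges--Lehmann (HL) estimator. See \citet{Chaudhuri1992}, \citet{Mottonen1995} and \citet{Mottonen1997}. These procedures depend on the units in which the variables are measured. The standard remedy is to apply them to $\bo S^{-1/2}\bo y_1,\ldots,\bo S^{-1/2}\bo y_n$, with $\bo S$ chosen so that the ranks $\bo R_1,\ldots,\bo R_n$ of the transformed points, or their signed ranks, satisfy
\begin{equation}\label{eq:inner}
\frac1n\sum_{i=1}^n\bo R_i\bo R_i^\top\ \propto\ \bo I_p .
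\end{equation}
See \citet{OjaRandles2004}, \citet{Sirkia2009} and \citet{Oja2010}, and \citet{MNM} for software.

With signs in place of ranks, equation \eqref{eq:inner} defines the shape matrix of \citet{Tyler1987}, and with signs of pairwise differences that of \citet{Dumbgen1998}. Their existence, uniqueness and computation are well understood, as both minimize a geodesically convex criterion. For reviews, see \citet{Dumbgen2015} and \citet{Taskinen2023}. No such criterion is available for ranks. The use of \eqref{eq:inner} has rested on the experience that a Tyler-type iteration converges in practice. To our knowledge, neither existence nor uniqueness nor the convergence of the iteration has been established.

A second question is whether the transformation pays off. \citet{Mottonen2023} derived the limiting distribution of the transformation-retransformation HL-estimator, assuming a $\sqrt n$-consistent shape matrix, and singled out signed ranks as the natural source of that matrix. They conjectured that the transformation improves efficiency at non-spherical elliptical distributions. For the spatial median this comparison was made by \citet{MagyarTyler2011}.

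In this paper we answer both questions. The main finding is that \eqref{eq:inner} has a solution for all data in general position, and that the solution is unique for all such data if and only if $p\le3$.

Section~\ref{sec:review} fixes the notation. Section~\ref{sec:existence} treats existence, and Section~\ref{sec:uniqueness} uniqueness and the algorithm. Section~\ref{sec:elliptical} is devoted to elliptical distributions and their neighborhoods, and Section~\ref{sec:HL} to the HL-estimator. All proofs are collected in the Appendix.

\section{Review of the rank covariance matrix and the rank shape matrix}\label{sec:review}

Let $\bo y_1,\bo y_2,\bo y_3$ be independent with distribution $F$, and write $\bo d_{i,j}=\bo y_i-\bo y_j$ and $\bo u_{i,j}=\bo u(\bo d_{i,j})$. The rank covariance matrix \citep{Marden1999,Visuri2000} is
$$
\bo B_F=\E(\bo u_{1,2}\bo u_{1,3}^\top).
$$
For positive definite $\bo S$, let $\bo B_F(\bo S)$ be the rank covariance matrix of $\bo S^{-1/2}\bo y_1$. With $\|\bo d\|_{\bo S}^2=\bo d^\top\bo S^{-1}\bo d$ and $0/0=0$, put
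$$
\bs\Phi_F(\bo S)=\bo S^{1/2}\bo B_F(\bo S)\bo S^{1/2}
=\E\left\{\frac{\bo d_{1,2}\bo d_{1,3}^\top}{\|\bo d_{1,2}\|_{\bo S}\|\bo d_{1,3}\|_{\bo S}}\right\}.
$$
The integrand is bounded, so no moments are needed. Let $\mathcal S$ be the set of positive definite $p\times p$ matrices with trace $p$.

\begin{definition}
A matrix $\bo S\in\mathcal S$ is a rank shape matrix of $F$ if $\bo B_F(\bo S)$ is a positive multiple of $\bo I_p$.
\end{definition}

Equation \eqref{eq:inner} is the case $F=F_n$, the empirical distribution. The signed-rank shape matrix about the origin is the case $F=F_n^\pm$, the empirical distribution of $\pm\bo y_1,\ldots,\pm\bo y_n$. The rank shape matrices are the fixed points of the usual algorithm
\begin{equation}\label{eq:algorithm}
\bo S_{k+1}=\bo G_F(\bo S_k),\qquad\text{where}\quad
\bo G_F(\bo S)=\frac{p\,\bs\Phi_F(\bo S)}{\tr\bs\Phi_F(\bo S)} .
\end{equation}
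The iterates stay in $\mathcal S$ if $F$ is not concentrated on an affine hyperplane (Lemma~\ref{lem:basic}). If $F'$ is the distribution of $\bo C\bo y_1+\bo c$ with nonsingular $\bo C$, then
\begin{equation}\label{eq:equivariance}
\bs\Phi_{F'}(t\,\bo C\bo S\bo C^\top)=t\,\bo C\bs\Phi_F(\bo S)\bo C^\top,\qquad t>0 .
\end{equation}
Thus the set of solutions is affine equivariant up to scale, and a unique solution is a shape matrix in the usual sense.

\section{Existence of the rank shape matrix}\label{sec:existence}

As for Tyler's matrix, we must limit the mass on flats. For a linear subspace $V$, let
$$
\pi_1(V)=\IP(\bo d_{1,2}\in V\setminus\{\bo 0\},\ \bo d_{1,3}\in V)
\quad\text{and}\quad
\pi_2(V)=1-\IP(\bo d_{1,2}\in V,\ \bo d_{1,3}\in V).
$$

\begin{assumption}\label{ass:flats}
Every linear subspace $V$ of dimension $k$, $0<k<p$, satisfies $3(p-k)\pi_1(V)<2k\,\pi_2(V)$.
\end{assumption}

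\begin{theorem}\label{thm:existence}
Under Assumption~\ref{ass:flats}, $F$ has a rank shape matrix. The assumption holds
(a) if every affine hyperplane has probability zero,
(b) for $F_n$, if $n\ge p+1$ and no $p+1$ observations lie on an affine hyperplane, and
(c) almost surely for $F_n^\pm$, if $n\ge p$ and the observations have a joint density.
\end{theorem}

The sample sizes in (b) and (c) are the smallest possible, since with fewer observations the ranks and the signed ranks do not span $\R^p$.

\section{Uniqueness and the convergence of the algorithm}\label{sec:uniqueness}

\begin{theorem}\label{thm:unique}
Let $p\le3$, and let $F$ not be concentrated on an affine hyperplane. Then $F$ has at most one rank shape matrix. If it has one, then the damped iteration in $\mathcal S$,
$$
\bo S_{k+1}\ \propto\ \bo S_k+\gamma_k\bs\Phi_F(\bo S_k),\qquad
0<\gamma_k\le1,\quad \sum_k\gamma_k=\infty,\quad\sum_k\gamma_k^2<\infty,
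$$
converges to it from every initial value.
\end{theorem}

The restriction on the dimension cannot be removed. Below, neighborhoods of distributions refer to weak convergence.

\begin{theorem}\label{thm:counter}
(a) For every $p\ge4$ there are a distribution $F_0$ and disjoint compact sets $\mathcal N_1,\mathcal N_2\subset\mathcal S$ such that, for all $F$ in a neighborhood of $F_0$, each of the two sets is mapped into itself by $\bo G_F$ and contains a rank shape matrix of $F$.

(b) For every $p\ge6$ there are a distribution $F_0$ and a compact set $\mathcal N\subset\mathcal S$ such that, for all $F$ in a neighborhood of $F_0$, the set is mapped into itself by $\bo G_F$ and contains no rank shape matrix of $F$. Hence algorithm \eqref{eq:algorithm} does not converge from any $\bo S_0\in\mathcal N$.

In both parts $F_0$ has a smooth positive density that is symmetric about the origin, and each compact set has diagonal matrices in its interior.
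\end{theorem}

For a random sample from $F_0$, the conclusions therefore hold almost surely for both $F_n$ and $F_n^\pm$ when $n$ is large. By \eqref{eq:equivariance}, a diagonal initial value amounts to rescaling the variables and starting from $\bo I_p$. A change of units can thus move the algorithm from one of two separated regions to the other, or prevent it from converging.

The source of the threshold is the following. When one variable is shrunk, the other components of a spatial sign grow in absolute value. This gives the uniqueness of Tyler's matrix. A rank is an average of signs, and the variance of its other components can decrease. An inequality for triangles (Lemma~\ref{lem:triangle}) bounds this effect well enough for three variables. With four variables, we can tie the scales together in two pairs so that the effect governs the relative scale of the pairs. With three pairs it can sustain a cycle.

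\section{Elliptical case}\label{sec:elliptical}

The distributions constructed for Theorem~\ref{thm:counter} have structure on many different scales. We next show that the usual models, also when slightly contaminated, behave well in every dimension.

\begin{assumption}\label{ass:elliptical}
$F_0$ is the distribution of $\bs\Sigma^{1/2}\bo x$, where $\bs\Sigma\in\mathcal S$, $\bo x$ is spherically distributed and $\IP(\bo x=\bo 0)=0$.
\end{assumption}

\begin{theorem}\label{thm:elliptical}
Let $F_0$ satisfy Assumption~\ref{ass:elliptical} and let $2/(p+2)<\varrho<1$. Then every $F$ in some neighborhood of $F_0$ has exactly one rank shape matrix $\bo S(F)$, and algorithm \eqref{eq:algorithm} satisfies $\bo S_k-\bo S(F)=O(\varrho^k)$ for every $\bo S_0\in\mathcal S$. Moreover, $\bo S(F)\to\bs\Sigma$ as $F\to F_0$.
\end{theorem}

\begin{theorem}\label{thm:rootn}
Let $\bo y_1,\ldots,\bo y_n$ be a random sample from a distribution satisfying Assumption~\ref{ass:elliptical}. Almost surely, $\hat{\bo S}=\bo S(F_n)$ is uniquely defined for all large $n$ and converges to $\bs\Sigma$. The limiting distribution of $\sqrt n(\hat{\bo S}-\bs\Sigma)$ is normal with mean zero, and for $\bs\Sigma=\bo I_p$,
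$$
\sqrt n(\hat{\bo S}-\bo I_p)=\frac{p+2}{p}\sqrt n\left(\frac{p\,\bo B_{F_n}}{\tr\bo B_{F_n}}-\bo I_p\right)+o_{\IP}(1).
$$
The same holds with $F_n^\pm$ in place of $F_n$.
\end{theorem}

For the limiting behavior of $\bo B_{F_n}$ under sphericity, see \citet{Sirkia2009}.

\section{Efficiency of the transformation-retransformation HL-estimator}\label{sec:HL}

The spatial HL-estimator $\HL$ is the spatial median of the Walsh averages $\bo z_{i,j}=(\bo y_i+\bo y_j)/2$, $i<j$. Its transformation-retransformation version \citep[cf.][]{Chakraborty1998} is
$$
\TRHL=\hat{\bo S}^{1/2}\,\HL(\hat{\bo S}^{-1/2}\bo y_1,\ldots,\hat{\bo S}^{-1/2}\bo y_n).
$$
We take $\hat{\bo S}=\bo S(F_n)$, which needs no location estimate. For data without a unique solution any other shape matrix may be used, and this preserves affine equivariance.

We use two results of \citet[Theorems 6 and 7]{Mottonen2023}. If the distribution is symmetric about the origin and $\bo z_{1,2}$ has a bounded continuous density, then
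\begin{equation}\label{eq:HLlimit}
\sqrt n\,\HL\stackrel d\longrightarrow N_p(\bo 0,4\bo A^{-1}\bo B\bo A^{-1}),\qquad
\bo A=\E\{\nabla\bo u(\bo z_{1,2})\},\quad \bo B=\E\{\bo u(\bo z_{1,2})\bo u(\bo z_{2,3})^\top\}.
\end{equation}
If in addition $\sqrt n(\hat{\bo S}-\bo I_p)=O_{\IP}(1)$, then $\sqrt n\,\TRHL$ has the same limit. The next theorem proves their conjecture.

\begin{theorem}\label{thm:efficiency}
Let Assumption~\ref{ass:elliptical} hold and let $\bo z_{1,2}$ have a bounded continuous density. Then $\sqrt n\,\HL$ and $\sqrt n\,\TRHL$ have centered normal limits, with covariance matrices $\bo V_{\mathrm{HL}}$ and $\bo V_{\mathrm{TRHL}}$, and $\bo V_{\mathrm{HL}}-\bo V_{\mathrm{TRHL}}$ is non-negative definite. It is positive definite if $\bs\Sigma\ne\bo I_p$ and the support is unbounded.
\end{theorem}

The proof applies equally to any other $\sqrt n$-consistent shape matrix.

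\section{Conclusion}

The standardization behind the affine invariant spatial rank methods exists at the smallest conceivable sample sizes. Unlike Tyler's standardization, it is unique for arbitrary data only in dimensions two and three. In higher dimensions it is justified near elliptical models, and under ellipticity it never reduces the efficiency of the HL-estimator. Some questions remain. Our counterexamples are obtained by limiting arguments and give no useful bound on the sample size at which uniqueness first fails. We have not decided whether the undamped algorithm converges for all data when $p\le5$. Nor have we treated the equations that estimate location and shape simultaneously.

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section*{Appendix A: Proofs and auxiliary results}

We write $\preceq$ for the Loewner order, $\bo e_1,\ldots,\bo e_p$ for the coordinate vectors, $s_{\max}$ and $s_{\min}$ for the extreme eigenvalues of $\bo S$, and $\kappa(\bo S)=s_{\max}/s_{\min}$.

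\begin{lemma}\label{lem:basic}
(a) The derivatives of $\bs\Phi_F$ of any fixed order are bounded on compact sets of positive definite matrices, uniformly in $F$. If $F\to F_0$ weakly and $F_0$ has no atoms, then $\bs\Phi_F\to\bs\Phi_{F_0}$ locally uniformly, together with the first derivatives.

(b) We have $\alpha(F)^2s_{\min}\bo I_p\preceq\bs\Phi_F(\bo S)\preceq\beta(F,\kappa(\bo S))\,s_{\max}\bo I_p$, where
\begin{align*}
\alpha(F)&=\min_{\|\bo v\|=1}\tfrac12\E[\bo v^\top\bo u_{1,2}\{\tanh(\bo v^\top\bo y_1)-\tanh(\bo v^\top\bo y_2)\}],\\
\beta(F,\kappa)&=\max_{\|\bo v\|=1}\E[1/\max\{1,\kappa(\bo v^\top\bo u_{1,2})^2\}].
\end{align*}
Both quantities are weakly continuous at atomless distributions, and $\alpha(F)>0$ unless $F$ is concentrated on an affine hyperplane.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The integrand of $\bs\Phi_F$ is a smooth function of $\bo S$ and the unit vectors $\bo u_{1,2},\bo u_{1,3}$, which gives the bounds on the derivatives. All integrands in the lemma are bounded, and are jointly continuous in the parameter and the observations wherever the observations are distinct. This gives the continuity statements.

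Let $\bs\rho=\E(\bo d_{1,2}/\|\bo d_{1,2}\|_{\bo S}\mid\bo y_1)$, so that $\bs\Phi_F(\bo S)=\E(\bs\rho\bs\rho^\top)$. For a unit vector $\bo v$,
$$
\{\E(\bo v^\top\bs\rho)^2\}^{1/2}\ge\E\{\bo v^\top\bs\rho\,\tanh(\bo v^\top\bo y_1)\}
=\frac12\E\left[\frac{\bo v^\top\bo u_{1,2}}{\|\bo u_{1,2}\|_{\bo S}}\{\tanh(\bo v^\top\bo y_1)-\tanh(\bo v^\top\bo y_2)\}\right].
$$
The last integrand is non-negative, and positive if $\bo v^\top\bo d_{1,2}\neq0$. Since $\|\bo u\|_{\bo S}^2\le1/s_{\min}$ for unit $\bo u$, the lower bound follows. For the upper bound, apply Jensen's inequality to $\tr\bs\Phi_F(\bo S)=\E\|\bs\rho\|^2$ and use $\|\bo u\|_{\bo S}^2\ge\max\{1/s_{\max},(\bo v^\top\bo u)^2/s_{\min}\}$, where $\bo v$ is a unit eigenvector for $s_{\min}$.
\end{proof}

The triangle $\bo y_1,\bo y_2,\bo y_3$ has side directions $\bo a_1=\bo u_{2,3}$, $\bo a_2=\bo u_{3,1}$ and $\bo a_3=\bo u_{1,2}$. In the next two lemmas $x_l$ denotes the projection $\bo x^\top\bo a_l$ of a vector $\bo x$. Put
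$$
\nu_l(\bo x)=-x_l\sum_{l'\ne l}x_{l'},\qquad
D(\bo x)=\sum_{l=1}^3(1-x_l^2)\nu_l(\bo x),\qquad
\bo N=-\sum_{l\ne l'}\bo a_l\bo a_{l'}^\top .
$$
Averaging over the six orderings of the vertices gives, for bounded even $\chi$,
\begin{equation}\label{eq:sym}
\E\{(\bo x^\top\bo u_{1,2})(\bo x^\top\bo u_{1,3})\chi(\bo u_{1,3})\}=\frac16\E\sum_l\chi(\bo a_l)\nu_l(\bo x),
\qquad\text{and}\qquad \bo B_F=\frac16\E\bo N.
\end{equation}

\begin{lemma}\label{lem:triangle}
For every triangle, possibly degenerate, and all orthogonal unit vectors $\bo x$ and $\bo v$:
\begin{description}
\item[(T1)] $\bo N\succeq\bo 0$ and $\tr\bo N\le\sum_l\|\bo a_l\|^2$. Also $\tr\bo N\ge2$ unless all three vertices coincide.
\item[(T2)] $\sum_lx_l^2\nu_l(\bo x)\ge0$ and $D(\bo x)\ge0$.
\item[(T3)] $\sum_lx_l^2\nu_l(\bo v)\ge-D(\bo x)/2$.
\end{description}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:triangle}]
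If two vertices coincide, say $\bo a_3=\bo 0$ and $\bo a_2=-\bo a_1$, then $\nu_1(\bo x)=\nu_2(\bo x)=x_1^2$ and $\nu_3(\bo x)=0$, and all claims are immediate. So let the side lengths $\ell_1,\ell_2,\ell_3$ be positive. We have $\tr\bo N=3-\|\bo a_1+\bo a_2+\bo a_3\|^2$. In terms of the angles $\theta_l$ of the triangle, $\tr\bo N=2\sum_l\cos\theta_l=2+8\prod_l\sin(\theta_l/2)$. This gives both trace bounds.

\emph{A normal form.} After relabeling the sides and possibly replacing $\bo x$ by $-\bo x$, let $x_1=X=\max_l|x_l|$. For $\{j,k\}=\{2,3\}$, the relation $\sum_l\ell_lx_l=0$ and the triangle inequality give
$$
\ell_1X=-\ell_j(x_2+x_3)+(\ell_j-\ell_k)x_k\le-\ell_j(x_2+x_3)+\ell_1|x_k| .
$$
Hence $x_2+x_3\le0$. Labeling so that $x_2\le x_3$, we obtain
\begin{equation}\label{eq:normal}
(x_1,x_2,x_3)=(X,-Y,Z),\qquad 1\ge X\ge Y\ge|Z|,\qquad \ell_1(X-Y)\le\ell_j(Y-Z)\quad(j=2,3).
\end{equation}
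In this form
$$
\nu_1=X(Y-Z)\ge0,\qquad \nu_2=Y(X+Z)\ge0,\qquad \nu_3=-Z(X-Y),\qquad \nu_2+\nu_3=\nu_1+2YZ .
$$
Considering the two signs of $Z$ shows that $\nu_2+\nu_3\ge0$. Thus $\bo x^\top\bo N\bo x=\sum_l\nu_l\ge0$ and
$\sum_lx_l^2\nu_l=X^2\nu_1+(Y^2-Z^2)\nu_2+Z^2(\nu_2+\nu_3)\ge0$.

\emph{A lower bound for $D$.} Let $W=(1-Y^2)(X+Z)(Y-Z)\ge0$. If $Z\le0$, all $\nu_l$ are non-negative and $D\ge(1-Y^2)\nu_2\ge W/2$. If $Z>0$, then $(Y^2-Z^2)Z(X-Y)\le YZ(1-Y^2)$, and so
$$
D\ge(1-Y^2)(\nu_1+2YZ)-(Y^2-Z^2)Z(X-Y)\ge(1-Y^2)\nu_1\ge W/2 .
$$
This completes (T1) and (T2). We claim further that, for every permutation $(i,j,k)$ of $(1,2,3)$,
\begin{equation}\label{eq:key}
\frac{\ell_j}{\ell_i+\ell_j}(1-x_i^2)(x_j^2-x_k^2)\le W\le2D(\bo x).
\end{equation}
In the normal form only $j<k$ needs attention. If $(j,k)=(2,3)$, the left side is at most $(1-X^2)(Y+Z)(Y-Z)\le W$. If $j=1$, then $(1-x_i^2)(X^2-x_k^2)\le(1-Y^2)(X^2-Z^2)$. Indeed, this is an equality for $i=2$, and the difference is $(1-X^2)(Y^2-Z^2)$ for $i=3$. Also $\ell_1(X-Z)\le(\ell_1+\ell_i)(Y-Z)$ by \eqref{eq:normal}. These two inequalities give \eqref{eq:key}.

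\emph{Proof of (T3).} Put $\bo v$ in its own normal form, $(v_i,v_k,v_j)=(X',-Y',Z')$. Only $\nu_j(\bo v)$ can be negative, so suppose that $\nu=-\nu_j(\bo v)=Z'(X'-Y')>0$. Since $\nu_i(\bo v)\ge0$ and $\nu_k(\bo v)\ge\nu$,
$$
\sum_lx_l^2\nu_l(\bo v)\ge-\nu\,(x_j^2-x_k^2).
$$
By \eqref{eq:normal}, $(\ell_i+\ell_j)(X'-Y')\le\ell_j(X'-Z')$. Moreover, $Z'(X'-Z')\le v_i^2/4\le(1-x_i^2)/4$ by the orthogonality of $\bo v$ and $\bo x$. Hence $\nu\le\frac14\ell_j(\ell_i+\ell_j)^{-1}(1-x_i^2)$, and \eqref{eq:key} gives (T3).
\end{proof}

\begin{lemma}\label{lem:rates}
Let $F$ not be concentrated on an affine hyperplane. Put
$q_{ij}=\E\{(\bo e_i^\top\bo u_{1,2})(\bo e_i^\top\bo u_{1,3})(\bo e_j^\top\bo u_{1,3})^2\}$ and $D_i=\sum_{j\ne i}q_{ij}$. Then
$$
q_{ii}\ge0,\qquad D_i>0,\qquad q_{ji}\ge-D_i/2,\qquad \sum_{j\ne i}q_{ji}\ge0 .
$$
If $\bo S=\diag(s_1,\ldots,s_p)$ and the $q_{ij}$ are computed for $\bo S^{-1/2}\bo y_1$, then
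\begin{equation}\label{eq:derivative}
d\,\bo B_F(\bo S)_{ii}=\sum_jq_{ij}(d\log s_j-d\log s_i)
\quad\text{and}\quad
d\,\bs\Phi_F(\bo S)_{ii}=s_i\sum_jq_{ij}\,d\log s_j .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rates}]
Let $\bo x=\bo e_i$. By \eqref{eq:sym}, $6q_{ji}=\E\sum_lx_l^2\nu_l(\bo e_j)$ and $6D_i=\E D(\bo x)$. So (T2) and (T3) give the first and third inequalities.

There are support points $\bo y,\bo y'$ for which $t=\bo x^\top\bo u(\bo y-\bo y')$ satisfies $0<|t|<1$. To see this, take a pair with $t\ne0$. If $|t|=1$, any support point off their line forms a suitable pair with one of them. When $\bo y_1$ is close to $\bo y$ and $\bo y_2,\bo y_3$ are close to $\bo y'$, $D(\bo x)$ is close to $2t^2(1-t^2)$, whatever the direction of the short side. This event has positive probability and $D(\bo x)\ge0$ always, so $D_i>0$.

For the last inequality, take an orthonormal basis $\bo w,\bo w'$ of a plane containing the $\bo a_l$, such that $\bo x$ projects to $c\,\bo w$. Each $\nu_l$ is a quadratic form on this plane, so $\sum_{j\ne i}\nu_l(\bo e_j)=(1-c^2)\nu_l(\bo w)+\nu_l(\bo w')$. By (T2),
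$$
\sum_lx_l^2\sum_{j\ne i}\nu_l(\bo e_j)=c^2\Big\{(1-c^2)\sum_lw_l^2\nu_l(\bo w)+D(\bo w')\Big\}\ge0 .
$$
Finally, the coordinates of $\bo u=\bo u(\bo S^{-1/2}\bo d)$ satisfy $du_i=\frac12u_i\sum_ju_j^2(d\log s_j-d\log s_i)$. Together with $\bo B_F(\bo S)_{ii}=\sum_jq_{ij}$, this gives \eqref{eq:derivative}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
We regularize the equation, as is done for Tyler's matrix in \citet{Chen2011}. Assumption~\ref{ass:flats} excludes concentration on a hyperplane. For $0<t<1$, the continuous map $(1-t)\bo G_F+t\bo I_p$ sends the compact convex set $\{\bo S\in\mathcal S:\bo S\succeq t\bo I_p\}$ into itself. By Brouwer's theorem it has a fixed point $\bo S_t$. If $\kappa(\bo S_t)$ stays bounded as $t\to0$, any limit point is a rank shape matrix.

Otherwise, let $s_1\ge\dots\ge s_p$ be the eigenvalues of $\bo S_t$. Along a subsequence, $s_k/s_{k+1}\to\infty$ for some $k$, and the projection $\bo P_t$ onto the first $k$ eigenvectors converges to the projection onto a subspace $V$. The fixed point equation shows that $\bo B_t=\bo B_F(\bo S_t)$ is a positive multiple of $\bo I_p-t\bo S_t^{-1}$. Therefore
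\begin{equation}\label{eq:balance}
\tr(\bo P_t\bo B_t)/k\ \ge\ \tr\{(\bo I_p-\bo P_t)\bo B_t\}/(p-k).
\end{equation}
For $\bo d\notin V$ we have $\|\bo P_t\bo u(\bo S_t^{-1/2}\bo d)\|\le(s_{k+1}/s_k)^{1/2}\|\bo d\|/\|(\bo I_p-\bo P_t)\bo d\|\to0$.

Let $\bo N_t$ be the matrix $\bo N$ of the transformed triangle. If the original triangle is not contained in a translate of $V$, at least two of its sides lie outside $V$. Then $\tr(\bo P_t\bo N_t)\to0$, while $\tr\bo N_t\ge2$. If it is contained in a translate, (T1) shows that $\tr(\bo P_t\bo N_t)$ is at most the number of nonzero sides and that $\tr\{(\bo I_p-\bo P_t)\bo N_t\}\ge0$. By \eqref{eq:sym} and bounded convergence,
$$
\limsup\tr(\bo P_t\bo B_t)\le\pi_1(V)/2,\qquad\liminf\tr\{(\bo I_p-\bo P_t)\bo B_t\}\ge\pi_2(V)/3 .
$$
With \eqref{eq:balance}, this contradicts Assumption~\ref{ass:flats}.

In case (a), $\pi_1=0$ and $\pi_2=1$. If $F$ is uniform on $N$ points, of which at most $m$ lie on any $k$-dimensional flat, then $\pi_1\le m(m-1)/N^2$ and $\pi_2\ge1-m^2/N^2$. It then suffices that
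$$
3(p-k)m(m-1)<2k(N-m)(N+m).
$$
In case (b) this holds because $m=k+1$, $N-m\ge p-k$ and $N+m>2m$. In case (c), almost surely, a $k$-dimensional flat through the origin contains at most $2k$ of the points $\pm\bo y_i$, and any other at most $k+1$. So we may take $m=2k$, and the inequality follows from $N-m\ge2(p-k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By \eqref{eq:equivariance} we may assume that $\bo I_p$ is a solution. As in \citet{Tyler1987}, we look at the extreme eigenvectors of a competitor $\bo S\not\propto\bo I_p$. Rotate so that $\bo S=\diag(e^{h_1},\ldots,e^{h_p})$ with $h_1\ge\dots\ge h_p$. For $p=3$, Lemma~\ref{lem:rates} gives
$$
\frac d{dt}\{\bo B_F(\bo S^t)_{33}-\bo B_F(\bo S^t)_{11}\}=(h_1-h_2)(D_1+q_{31})+(h_2-h_3)(D_3+q_{13})>0 .
$$
For $p=2$ the corresponding derivative is $(h_1-h_2)(D_1+D_2)>0$. Integrating over $0\le t\le1$, we get
\begin{equation}\label{eq:extreme}
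\bo v^\top\bo B_F(\bo S)\bo v-\bo w^\top\bo B_F(\bo S)\bo w<0
\end{equation}
for all unit eigenvectors $\bo v$ for $s_{\max}$ and $\bo w$ for $s_{\min}$. Hence $\bo S$ is not a solution.

Next let $L=\log\kappa$ and consider the flow $\dot{\bo S}=\bs\Phi_F(\bo S)$. It exists for all positive times because $\bo 0\preceq\bs\Phi_F(\bo S)\preceq\bo S$. The right derivative of $L$ along the flow is the maximum of the left side of \eqref{eq:extreme} over $\bo v$ and $\bo w$. It is therefore non-positive and, by compactness, bounded away from zero on each set $\{a\le L\le b\}$ with $a>0$.

Let $\bo S(\gamma)$ be the flow started at $\bo S_k$. For $\gamma\le1$,
$$
e^{-C\gamma^2}\bo S(\gamma)\preceq\bo S_k+\gamma\bs\Phi_F(\bo S_k)\preceq e^{C\gamma^2}\bo S(\gamma)
$$
with a universal constant $C$. Indeed, \eqref{eq:equivariance} reduces this to $\bo S_k=\bo I_p$, where Lemma~\ref{lem:basic}(a) applies. Thus $L(\bo S_{k+1})\le L(\bo S_k)+2C\gamma_k^2$, and $L(\bo S_k)$ converges. If the limit were positive, we would have $L(\bo S_{k+1})\le L(\bo S_k)-c\gamma_k+2C\gamma_k^2$ for some $c>0$ and all large $k$, which is impossible. So $\bo S_k\to\bo I_p$.
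\end{proof}

For Theorem~\ref{thm:counter} we first work with diagonal matrices. For $\bo h\in\R^p$, let $\bo S_{\bo h}=\diag(e^{h_1},\ldots,e^{h_p})$ and let $\bo b_F(\bo h)\in\R^p$ be the diagonal of $\bo B_F(\bo S_{\bo h})$. Let $\mathcal K$ be the convex cone of functions
\begin{equation}\label{eq:field}
\bo w(\bo h)=\bo c+\sum_r\omega_r\bo b_{F_r}(\bo h),
\end{equation}
where $\bo c\in\R^p$, the sum is finite and nonempty, $\omega_r>0$, and the $F_r$ have no atoms. These functions do not change when a multiple of $\bo 1=(1,\ldots,1)^\top$ is added to $\bo h$, so they define vector fields on $\R^p/\R\bo 1$. A zero of such a field is a point where $\bo w(\bo h)\in\R\bo 1$.

A \emph{trap} for a field is a compact set $N=\{\chi_1\le0,\ldots,\chi_s\le0\}$ in the quotient space, with smooth $\chi_k$ and nonempty interior, such that the derivative of $\chi_k$ along the field is negative on $N\cap\{\chi_k=0\}$. Being a trap, and having no zero in $N$, are both preserved by changes of the field that are uniformly small on $N$.

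\begin{lemma}\label{lem:traps}
If $p\ge4$, some field in $\mathcal K$ has two disjoint convex traps. If $p\ge6$, some field in $\mathcal K$ has a trap that contains no zero.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:traps}]
\emph{Step 1: distributions close to a line.}
Let $T$ be uniform on $[-1,1]$. For Lipschitz $f$, put $f[t,s]=\{f(t)-f(s)\}/(t-s)$ and $\mathcal Lf(t)=\E\{\sgn(t-T)f[t,T]\}$. Then
$$
\E(g\mathcal Lf)=\frac18\iint|t-s|\,f[t,s]\,g[t,s]\,dt\,ds ,
$$
where functions under $\E$ are evaluated at $T$. So $\mathcal L$ is symmetric. Direct integration shows that $\mathcal Lt^r$ is a polynomial with leading term $H_rt^r$, where $H_r=1+\frac12+\dots+\frac1r$. Hence the Legendre polynomial of degree $r$ is an eigenfunction with eigenvalue $H_r$, as observed by \citet{Tuck1964}. In particular, $\mathcal Lt=t$ and $\mathcal Lt^2=(3t^2-1)/2$.

The sign of the difference of two points on the curve $(t,\alpha f(t),\beta g(t))$ is
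$$
\sgn(t-s)\,\frac{(1,\ \alpha f[t,s],\ \beta g[t,s])}{(1+\alpha^2f[t,s]^2+\beta^2g[t,s]^2)^{1/2}} .
$$
The first two diagonal entries of the rank covariance matrix of $(T,\alpha f(T),\beta g(T))$ are therefore analytic in $(\alpha^2,\beta^2)$ near zero. Using $\E\sgn(t-T)=t$ and symmetrizing in $t$ and $s$, we find that their power series begin with
\begin{align}
B_T&=\tfrac13-\alpha^2\E(f\mathcal Lf)-\beta^2\E(g\mathcal Lg)+\cdots,\label{eq:BT}\\
B_f&=\alpha^2\E(\mathcal Lf)^2-\alpha^4J(f,f)-\alpha^2\beta^2J(f,g)+\cdots,\label{eq:Bf}
\end{align}
where
$$
J(f,g)=\frac18\iint(\mathcal Lf)[t,s]\,f[t,s]\,\frac{\{g(t)-g(s)\}^2}{|t-s|}\,dt\,ds .
$$
We draw two consequences.

First, let $F$ have $T$ in coordinate $j$, $\varepsilon f(T)$ in coordinate $i$, and zeros elsewhere. Take for $f$ the Legendre polynomial of degree $r$ with $\E f^2=1$. Standardizing by $\bo S_{\bo h}$ gives $\alpha^2=\varepsilon^2e^{h_j-h_i}$ and $\beta=0$. By \eqref{eq:BT} and \eqref{eq:Bf}, as $\varepsilon\to0$,
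$$
(\varepsilon H_r)^{-2}\{\bo b_F(\bo h)-\bo e_j/3\}\to e^{h_j-h_i}(\bo e_i-\bo e_j/H_r).
$$
Since $H_r\to\infty$,
\begin{equation}\label{eq:oneway}
e^{h_j-h_i}\bo e_i\ \text{ is a locally uniform limit of elements of }\mathcal K,\qquad i\ne j.
\end{equation}

Second, $J$ can be negative. Let $f(t)=t^2-t$, $t_0=5/12$ and $g(t)=(1-|t-t_0|/\delta)_+$. The polynomial $(\mathcal Lf)[t,s]f[t,s]=\{\frac32(t+s)-1\}(t+s-1)$ equals $-1/24$ at $(t_0,t_0)$. The measure $\{g(t)-g(s)\}^2|t-s|^{-1}dt\,ds$ has total mass at least a constant times $\delta\log(1/\delta)$, and mass $O(\delta)$ outside any fixed neighborhood of $(t_0,t_0)$. So $J=J(f,g)<0$ for small $\delta$. Fix these $f$ and $g$.

Let $\varphi_\varepsilon(\xi)$ be the value of $B_f$ at $\alpha^2=\varepsilon^2$, $\beta^2=\varepsilon^2e^\xi$. It is smooth and bounded on $\R$. By \eqref{eq:Bf},
\begin{equation}\label{eq:phi}
\{\varphi_\varepsilon(\xi)-\varphi_\varepsilon(0)\}/(\varepsilon^4|J|)\to e^\xi-1
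\end{equation}
locally uniformly, together with the derivative. Fix $\varepsilon_0$ with $\varphi_{\varepsilon_0}'(0)>0$ and put $\varphi=\{\varphi_{\varepsilon_0}-\varphi_{\varepsilon_0}(0)\}/\varphi'_{\varepsilon_0}(0)$. Then $\varphi$ is smooth and bounded, $\varphi(0)=0$ and $\varphi'(0)=1$.

\emph{Step 2: tying coordinates together.}
Let $p\ge2m$. Consider a field $\bo v$ on $\R^m/\R\bo 1$ with components
$$
v_i=\sum_{j\ne i}\phi_{ij}(h_i-h_j),
$$
where each $\phi_{ij}(\xi)$ is a non-negative combination of $e^{-\xi}$, $e^\xi$ and $\varphi(\xi)$. We show that its traps can be lifted to $\mathcal K$.

Assign to each $k>m$ an index $k'\le m$, with $(m+i)'=i$ for $i\le m$ and $k'=1$ for $k>2m$. Let $U$ be the subspace where $h_k=h_{k'}$ for all $k>m$. For distinct $i,j\le m$, let $F$ have $\varepsilon f(T)$ in coordinate $i$, $T$ in coordinate $m+i$, $\varepsilon g(T)$ in coordinate $m+j$, and zeros elsewhere. On $U$, the $i$th component of $\bo b_F$ is $\varphi_\varepsilon(h_i-h_j)$, and the other components among the first $m$ vanish. With \eqref{eq:oneway} and \eqref{eq:phi}, this provides $\bo w_0\in\mathcal K$ whose first $m$ components are as close to $\bo v$ as we wish on a given compact part of $U/\R\bo 1$.

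For a trap $N$ of $\bo v$, put
\begin{gather*}
N'=\{\bo h:(h_1,\ldots,h_m)\in N,\ |h_k-h_{k'}|\le\zeta\text{ for all }k>m\},\\
\bo w_1=\bo w_0+K\sum_{k>m}(e^{h_{k'}-h_k}-1)\bo e_k .
\end{gather*}
Choose first $\bo w_0$ and then a small $\zeta>0$ so that the trap inequalities hold on the faces of $N'$ inherited from $N$. If $\bo v$ has no zero in $N$, choose them also so that the first $m$ components of $\bo w_0$ are nowhere all equal on $N'$. These properties pass to $\bo w_1$ for every $K$. For large $K$ the trap inequalities also hold on the faces $h_k-h_{k'}=\pm\zeta$. Finally, by \eqref{eq:oneway}, we can replace $\bo w_1$ by a nearby element of $\mathcal K$. The construction handles two traps at once, and preserves convexity and disjointness.

\emph{Step 3: two traps.}
Take $m=2$, $\xi=h_1-h_2$, $v_1=\varphi(\xi)+e^{-\xi}/4$ and $v_2=e^\xi/4$. Along this field $\dot\xi=\varphi(\xi)-\frac12\sinh\xi$. So $[a,b]$ and $[-b,-a]$ are traps for small $a>0$ and large $b$.

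\emph{Step 4: a trap without zeros.}
Take $m=3$ with indices modulo 3. Put $\xi_i=h_i-h_{i+1}$ and $x_i=e^{\xi_i}$, so that $x_1x_2x_3=1$, and let
$$
v_i=\varphi(\xi_i)+\tfrac12x_{i-1}+C(x_i+x_{i-1}),\qquad C>0 .
$$
Along this field
$$
\dot\xi_i=\varphi(\xi_i)-\varphi(\xi_{i+1})+\tfrac12(x_{i-1}-x_i)+C(x_{i-1}-x_{i+1}).
$$
The last term is the classical cyclic Lotka--Volterra system. It vanishes only at $\bs\xi=\bo 0$ and conserves $\sigma=x_1+x_2+x_3$. The function $\sigma$ has compact sublevel sets and takes its minimum 3 only at $\bs\xi=\bo 0$. With $\Delta=\frac12\sum_i(x_i-x_{i+1})^2$,
$$
\dot\sigma=\sum_ix_i\{\varphi(\xi_i)-\varphi(\xi_{i+1})\}-\Delta/2 .
$$
Near $\bs\xi=\bo 0$ we have $\varphi(\xi_i)=x_i-1+O(\xi_i^2)$. Replacing the factor $x_i$ by $x_i-1$, which does not change the sum, gives $\dot\sigma=\Delta/2+O(\|\bs\xi\|^3)$. This is positive for small $\bs\xi\ne\bo 0$, because $\sum_i\xi_i=0$. For large $\sigma$, the sum is $O(\sigma)$ and $\Delta\ge\frac12(\sigma/3-1)^2$, so $\dot\sigma<0$. Thus $\{3+a\le\sigma\le b\}$ is a trap for small $a>0$ and large $b$, both independent of $C$. For large $C$ it contains no zero.
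\end{proof}

The map $F\mapsto\bs\Phi_F$ is not linear. The next lemma shows that combinations such as \eqref{eq:field} can nevertheless be produced by one distribution. Put $\bo E_j(\bo S)=\bo e_j\bo e_j^\top/\|\bo e_j\|_{\bo S}^2$. Let $\mathcal C$ be the set of locally uniform limits of maps $\bs\Phi_F$ with $F$ atomless and symmetric about the origin.

\begin{lemma}\label{lem:realize}
Let $\bs\Gamma=\sum_r\omega_r\bs\Phi_{F_r}$ be a finite convex combination with atomless $F_r$. Let $\eta,\beta_1,\ldots,\beta_p$ be positive with sum one. If $\eta/\beta_1$ is small enough, depending only on the $\omega_r$, then $\eta\bs\Gamma+\frac13\sum_j\beta_j\bo E_j\in\mathcal C$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:realize}]
Take finitely many atomless distributions $G_r$, masses $\pi_r$ with $\sum_r\pi_r\le1$, and distinct real numbers $t_r$. Let $F^\delta$ give mass $\pi_r$ to the image of $G_r$ under $\bo y\mapsto t_r\bo e_j+\delta\bo y$, and spread the remaining mass uniformly on the segment $[-\bo e_j,\bo e_j]$. Symmetrization as in \eqref{eq:sym} gives
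$$
\bs\Phi_{F^\delta}(\bo S)=\E\Big\{-\frac16\sum_{l\ne l'}\frac{\bo a_l\bo a_{l'}^\top}{\|\bo a_l\|_{\bo S}\|\bo a_{l'}\|_{\bo S}}\Big\}.
$$
Triangles within the $r$th cluster contribute exactly $\pi_r^3\bs\Phi_{G_r}(\bo S)$. For almost every other triangle, two side directions tend to $\bo e_j$ and $-\bo e_j$ as $\delta\to0$. The terms involving the third side then cancel in the limit, and the integrand tends to $\bo E_j(\bo S)/3$. Hence
$$
\bs\Phi_{F^\delta}\to\sum_r\pi_r^3\bs\Phi_{G_r}+\Big(1-\sum_r\pi_r^3\Big)\bo E_j/3 ,
$$
and the convergence is locally uniform by Lemma~\ref{lem:basic}(a).

Now take $j=1$ and $\theta=\eta/(\eta+\beta_1)$. Place $F_r$ and its reflection through the origin at opposite points, each with mass $(\theta\omega_r/2)^{1/3}$. This is possible for small $\theta$, and shows that $\theta\bs\Gamma+(1-\theta)\bo E_1/3\in\mathcal C$. A single symmetric cluster at the origin shows that $\bs\Psi\in\mathcal C$ implies $t\bs\Psi+(1-t)\bo E_j/3\in\mathcal C$ for all $0<t<1$. Apply this for $j=2,\ldots,p$.
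\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Take a field \eqref{eq:field} from Lemma~\ref{lem:traps}, scaled so that $\sum_r\omega_r=1$, and let $N$ be one of the traps given there. Replace each $F_r$ by its $2^p$ images under sign changes of the coordinates, each with weight $2^{-p}\omega_r$. This leaves $\bo w$ unchanged, and $\bs\Gamma=\sum_r\omega_r\bs\Phi_{F_r}$ now satisfies
$\bs\Gamma(\bo S_{\bo h})=\bo S_{\bo h}\diag\{\bo w(\bo h)-\bo c\}$. Put
$$
\bs\Psi=\eta\bs\Gamma+\sum_j(\lambda+\eta c_j)\bo E_j,
$$
where $\lambda=1/(3p)+O(\eta)$ is determined by $\eta+3\sum_j(\lambda+\eta c_j)=1$. By Lemma~\ref{lem:realize}, $\bs\Psi\in\mathcal C$ for small $\eta>0$.

Write $\bo S=\bo S_{\bo h}^{1/2}(\bo I_p+\bo Z)\bo S_{\bo h}^{1/2}$, where $\bo Z$ is symmetric with zero diagonal. Then $\bo h$ modulo $\R\bo 1$ and $\bo Z$ are coordinates on $\mathcal S$. Let $\mathcal N=\{\bo h\in N,\ \|\bo Z\|\le\eta\}$. The diagonal entries of $(\bo I_p+\bo Z)^{-1}$ are $1+O(\eta^2)$ and $\bs\Gamma$ is smooth. So, uniformly on $\mathcal N$,
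$$
\bo S_{\bo h}^{-1/2}\bs\Psi(\bo S)\bo S_{\bo h}^{-1/2}=\lambda\bo I_p+\eta\diag\bo w(\bo h)+O(\eta^2).
$$
In these coordinates the map $\bo G=p\bs\Psi/\tr\bs\Psi$ is therefore
$$
(\bo h,\bo Z)\mapsto\big(\bo h+(\eta/\lambda)\bo w(\bo h)+O(\eta^2),\ O(\eta^2)\big).
$$
For small $\eta$, each $\chi_k$ strictly decreases under this map near the face $\chi_k=0$ and remains negative elsewhere on $N$. Thus $\bo G$ sends $\mathcal N$ into its interior. If $\bo w$ has no zero in $N$, then $\bo G$ has no fixed point in $\mathcal N$ for small $\eta$.

Fix such an $\eta$. Both properties persist under uniformly small changes of $\bs\Psi$ on $\mathcal N$. They therefore hold for $\bo G_F$ with some atomless symmetric $F$. By Lemma~\ref{lem:basic}(a) they hold for the convolution $F_0$ of $F$ with a centered normal distribution of small variance, and throughout a neighborhood of $F_0$.

In part (a), the two sets $\mathcal N$ are disjoint and are convex in the coordinates $(\bo h,\bo Z)$, so each contains a fixed point by Brouwer's theorem. In part (b), a limit of the iterates would be a fixed point in $\mathcal N$, and there is none.
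\end{proof}

\begin{lemma}\label{lem:spherical}
Let $F$ be spherical without an atom at the origin, so that $\bo B_F=\lambda\bo I_p$ with $\lambda>0$. Let $\bo S$ be diagonal and $c_i=p\,\E(u_i^2/\|\bo u\|_{\bo S})$, where $\bo u$ is uniform on the unit sphere. Then $\bs\Phi_F(\bo S)$ is diagonal and
$$
\lambda c_i^2\le\bs\Phi_F(\bo S)_{ii}\le\lambda s_{\max}.
$$
The first inequality is strict if $\bo S\not\propto\bo I_p$ and $F$ has unbounded support. The derivative of $\bo G_F$ on $\mathcal S$ at $\bo I_p$ is $2/(p+2)$ times the identity.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:spherical}]
Diagonality follows from sign changes. Let $\bo x\sim F$ and, for a function $\psi$ on the sphere, put $\mathcal T\psi(\bo y)=\E\psi(\bo u(\bo y-\bo x))$. Since $\bo u_{1,2}$ is uniform, $\mathcal T$ is a contraction from $L^2$ of the uniform distribution into $L^2(F)$.

For a unit vector $\bo e$, the distribution of $\bo u(r\bo e-\bo x)$ is invariant under orthogonal maps fixing $\bo e$. By the Funk--Hecke formula, a spherical harmonic $\psi_l$ of degree $l$ therefore satisfies
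$$
\mathcal T\psi_l(r\bo e)=g_l(r)\psi_l(\bo e),\qquad g_l(r)=\E C_l(\tau),\qquad \tau=\bo e^\top\bo u(r\bo e-\bo x),
$$
where $C_l$ is the Gegenbauer polynomial for dimension $p$ with $C_l(1)=1$. Expand the odd function $\psi(\bo u)=u_i/\|\bo u\|_{\bo S}$ as $\sum_l\psi_l$. Its component of degree one is $c_iu_i$. As the length and direction of $\bo x$ are independent,
\begin{equation}\label{eq:harmonic}
\bs\Phi_F(\bo S)_{ii}=\E\{\mathcal T\psi(\bo x)\}^2=\sum_{l\text{ odd}}\lambda_l\,\E\psi_l(\bo u)^2,\qquad\lambda_l=\E g_l(\|\bo x\|)^2 .
\end{equation}
The case $\bo S=\bo I_p$ shows that $\lambda_1=p\lambda$. So the first term is $\lambda c_i^2$, which proves the lower bound. If equality holds, the continuous function $\mathcal T(\psi-\psi_1)$ vanishes on the support of $F$. If the support is unbounded, letting $r\to\infty$ in it gives $\psi=\psi_1$. Then $\|\bo u\|_{\bo S}$ is constant and $\bo S\propto\bo I_p$.

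For $\bo S=\bo I_p+t\diag(\bo h)$ with $\sum_jh_j=0$, the terms with $l\ge3$ in \eqref{eq:harmonic} sum to $O(t^2)$. The fourth moments of $\bo u$ give $c_i=1+th_i/(p+2)+O(t^2)$. With rotation equivariance, this proves the claim about the derivative.

\emph{Upper bound for $p\ge4$.} We use two facts about Jacobi polynomials \citep[formula (4.1.5) and Theorem 7.32.1]{Szego1975}. With $a=(p-3)/2$, $C_{2k+1}(t)$ is proportional to $tP_k^{(a,1/2)}(2t^2-1)$. For $a\ge1/2$, the maximum of $|P_k^{(a,1/2)}|$ on $[-1,1]$ is attained at 1. Hence $|C_l(t)|\le|t|$ on $[-1,1]$ for odd $l$.

On $(0,1]$ the distribution of $\tau$ dominates that of $-\tau$ as a measure. To check this, condition on $\|\bo x\|=s$. If $s\le r$, then $\tau\ge0$. If $s>r$, the density of $\bo u(r\bo e-\bo x)$ on the sphere is proportional to $(r\tau+\Omega)^{p-1}/\Omega$, with $\Omega=(s^2-r^2+r^2\tau^2)^{1/2}$. This is at least as large at $\tau>0$ as at $-\tau$.

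So, for odd $l$, $g_l(r)$ is the integral of $C_l$ against a non-negative measure on $(0,1]$ that does not depend on $l$. It follows that $|g_l|\le g_1$ and $\lambda_l\le\lambda_1$. By \eqref{eq:harmonic}, $\bs\Phi_F(\bo S)_{ii}\le p\lambda\,\E\psi(\bo u)^2\le\lambda s_{\max}$.

\emph{Upper bound for $p\le3$.} We move $\bo S$ to $s_{\max}\bo I_p$ without decreasing $\bs\Phi_F(\bo S)_{ii}$, using Lemma~\ref{lem:rates}. First raise $s_i$ to $s_{\max}$, which is allowed as $q_{ii}\ge0$. Next multiply the other eigenvalues by a common factor until one of them equals $s_{\max}$, which is allowed as $D_i>0$. If $p=3$, finally raise the remaining eigenvalue $s_j$. During this last move the other two coordinates are exchangeable, so $2q_{ij}=\sum_{k\ne j}q_{kj}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:elliptical}]
By \eqref{eq:equivariance} we may take $\bs\Sigma=\bo I_p$. We divide $\mathcal S$ into three regions.

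By Lemmas~\ref{lem:basic}(a) and \ref{lem:spherical}, there is a closed ball $\mathcal B\subset\mathcal S$ about $\bo I_p$ such that, for all $F$ near $F_0$, $\bo G_F$ maps $\mathcal B$ into itself with Lipschitz constant $\varrho$. Its fixed point $\bo S(F)$ in $\mathcal B$ satisfies $\|\bo S(F)-\bo I_p\|\le\|\bo G_F(\bo I_p)-\bo I_p\|/(1-\varrho)$, which tends to zero as $F\to F_0$. Choose $\delta>0$ with $\{\kappa\le1+\delta\}\subset\mathcal B$.

Under $F_0$ the vector $\bo u_{1,2}$ is uniform, so $\beta(F_0,K)\to0$ as $K\to\infty$. Fix $K>1+\delta$ with $\beta(F_0,K)<\alpha(F_0)^2/2$. This inequality persists for $F$ near $F_0$. By Lemma~\ref{lem:basic}(b), $\kappa(\bo G_F(\bo S))\le\kappa(\bo S)/2$ whenever $\kappa(\bo S)\ge K$.

Finally, if $\bo S\ne\bo I_p$, rotate it to diagonal form. Then $c_i^2>s_{\min}$ for all $i$, and Lemma~\ref{lem:spherical} gives $\kappa(\bo G_{F_0}(\bo S))<\kappa(\bo S)$. By compactness and Lemma~\ref{lem:basic}(a), there is $\theta<1$ such that $\kappa(\bo G_F(\bo S))\le\theta\kappa(\bo S)$ on $\{1+\delta\le\kappa\le K\}$ for all $F$ near $F_0$.

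Thus every orbit enters $\mathcal B$ after finitely many steps and then converges to $\bo S(F)$ at rate $\varrho$. In particular, there is no other fixed point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rootn}]
Almost surely, $F_n$ and $F_n^\pm$ converge weakly to $F_0$, so Theorem~\ref{thm:elliptical} gives uniqueness and consistency. Let $\bs\Sigma=\bo I_p$. By Lemmas~\ref{lem:basic}(a) and \ref{lem:spherical}, almost surely,
$$
\hat{\bo S}-\bo I_p=\bo G_{F_n}(\hat{\bo S})-\bo I_p
=\bo G_{F_n}(\bo I_p)-\bo I_p+\frac2{p+2}(\hat{\bo S}-\bo I_p)+o(\|\hat{\bo S}-\bo I_p\|).
$$
The matrix $\bo B_{F_n}$ is a V-statistic with a bounded kernel of order three whose expectation is $\lambda\bo I_p$. The central limit theorem for V-statistics and the delta method show that $\sqrt n\{\bo G_{F_n}(\bo I_p)-\bo I_p\}$ has a centered normal limit, and the expansion follows. For $F_n^\pm$ the kernel is averaged over sign changes of its arguments, which does not change its expectation. The case of general $\bs\Sigma$ follows from \eqref{eq:equivariance} and the delta method.
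\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:efficiency}]
Both estimators are rotation equivariant, so let $\bs\Sigma=\diag(\sigma_1^2,\ldots,\sigma_p^2)$. Write $\bo y_j=\bs\Sigma^{1/2}\bo x_j$ and $\bo d=\bo x_1-\bo x_2$. Let $F$ be the distribution of $\bo x_1$, and put $\bo S=\bs\Sigma^{-1}$. The $i$th component of $\bo u(\bs\Sigma^{1/2}\bo d)$ is $\sigma_i\psi(\bo d)$, where $\psi(\bo d)=d_i/\|\bo d\|_{\bo S}$. By symmetry, sums of observations may be replaced by differences in \eqref{eq:HLlimit}. The matrices there are then seen to be diagonal, with
$$
\bo A_{ii}=2\,\E\,\partial_i\psi(\bo d)\qquad\text{and}\qquad\bo B_{ii}=\sigma_i^2\,\bs\Phi_F(\bo S)_{ii}.
$$
The function $\partial_i\psi$ is homogeneous of degree $-1$. The divergence theorem on the unit ball therefore gives $\E\,\partial_i\psi(\bo u)=(p-1)\E\{u_i\psi(\bo u)\}=(p-1)c_i/p$ for uniform $\bo u$. Hence $\bo A_{ii}=2ac_i$, where $a=\frac{p-1}p\E\|\bo d\|^{-1}$ is finite because $\bo d$ has a bounded density. So $\bo V_{\mathrm{HL}}$ is diagonal and
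$$
(\bo V_{\mathrm{HL}})_{ii}=\frac{\sigma_i^2\,\bs\Phi_F(\bo S)_{ii}}{a^2c_i^2}.
$$
For $\bs\Sigma=\bo I_p$ this equals $\lambda/a^2$. By Theorem~\ref{thm:rootn} and the result quoted after \eqref{eq:HLlimit}, $\sqrt n\,\TRHL$ has the same limit as $\sqrt n\,\HL$ in that case. Affine equivariance then gives $\bo V_{\mathrm{TRHL}}=\lambda a^{-2}\bs\Sigma$ in general. Thus $\bo V_{\mathrm{HL}}-\bo V_{\mathrm{TRHL}}$ is diagonal with entries $\sigma_i^2\{\bs\Phi_F(\bo S)_{ii}-\lambda c_i^2\}/(ac_i)^2$, and Lemma~\ref{lem:spherical} completes the proof.
\end{proof}

\end{document}
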